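\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\fin}{\hfill\rule{1.5ex}{1.5ex}}

\title{\textbf{Adaptive minimax exponents for sparse additive regression under polynomial strong mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an additive regression model with $d$ covariates, a fixed number of nonzero components and a bounded response. The observations are stationary, with strong mixing coefficients $O(m^{-\theta})$, $\theta>2$. The covariates have uniform marginals. Their joint law is unknown, subject to a compatibility condition and to bounds on four-dimensional densities. For components in a Besov ball $\mathbf{B}^s_{p,q}$ with $p\ge2$ and $s>1/2$, and for $2\log_2d/(\theta\log_2^2n)\to\kappa<1$, we prove that the minimax squared $\LL_2$ risk is $n^{-\xi+o(1)}$, where
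\[
\xi=\min\Big\{\frac{2s}{2s+1},\ \frac{4s}{4s+1}\sqrt{1-\kappa}\Big\}.
\]
The second term is the rate of nonparametric \emph{testing} from $n^{\sqrt{1-\kappa}}$ observations. It disappears if strong mixing is replaced by absolute regularity with the same decay. For $\kappa>1$, no estimator is uniformly consistent. A single wavelet estimator attains the exponent $\xi$ without knowing the smoothness, the sparsity, the joint design law or the mixing rate.
\end{abstract}

\section{Introduction}
\subsection{Problem statement}
Consider a strictly stationary process $(Y_i,\bX_i)_{i\in\mathbb{Z}}$ with $\bX_i=(X_{1,i},\ldots,X_{d,i})\in[0,1]^d$. Fix a bounded function $\rho$ and put $Z_i=\rho(Y_i)$. We assume that
\begin{equation}\label{model}
g(\mathbf{x})=\EE(Z_0\mid\bX_0=\mathbf{x})=\mu+\sum_{\ell=1}^dg_\ell(x_\ell),
\end{equation}
where at most $k$ components are nonzero. We want to recover $g$ and its components from $n$ consecutive observations.

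Additive models are used because their rates of convergence hardly depend on $d$. We ask how much of this property survives when the observations are only strongly mixing.

\subsection{Overview of previous work}
For independent data and fixed $d$, Stone \cite{stone} obtained the univariate rate $n^{-2s/(2s+1)}$, and Zhang and Wong \cite{zw} gave an adaptive wavelet estimator. The sparse model was studied in \cite{meier,ky,rwy}. For fixed $k$, its minimax rate is $n^{-2s/(2s+1)}+(\ln d)/n$. Finding the components thus costs a parametric term, which does not involve $s$.

Chesneau, Fadili and Maillot \cite{cfm} reached the rate $(\ln n/n)^{2s/(2s+1)}$ for one component from strongly mixing data. They assume fixed $d$, exponential mixing and a known design density. Their aim is adaptation to both the smoothness and the dependence, although their threshold constant is calibrated from the mixing constants.

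Results in growing dimension mostly use stronger notions of dependence. Zhou and Raskutti \cite{zr} treat sparse additive autoregressions under $\beta$- and $\phi$-mixing. Deb and Mukherjee \cite{dm} treat additive models of growing dimension under combined $\beta$- and $\rho$-mixing, and leave the sparse model open. See \cite{wlt} for the linear Lasso under $\beta$-mixing. Under polynomial strong mixing, the Fuk--Nagaev inequality \cite{rio} and the median-of-means bounds of \cite{lt} have polynomial remainders. Combined with a union bound, they allow only polynomially many covariates.

\subsection{Contributions}
We find the minimax exponent under polynomial strong mixing of order $\theta>2$, for fixed $k$, Besov indices $p\ge2$ and $s>1/2$, and the design assumptions of Section~\ref{sec:assump}. If $2\log_2d/(\theta\log_2^2n)\to\kappa<1$, the minimax risk is, up to a factor $n^{o(1)}$,
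\begin{equation}\label{rate}
n^{-2s/(2s+1)}+N^{-4s/(4s+1)},\qquad N=n^{\sqrt{1-\kappa}}.
\end{equation}
So the cost of finding the components is no longer parametric. It is the minimax rate for testing that a function of smoothness $s$ vanishes \cite{is}, at sample size $N$. Treating $N$ as an effective sample size in the rate for independent data gives the wrong answer. Inserting it in the first term gives $N^{-2s/(2s+1)}$, which is too large. Inserting it in the second gives about $1/N$, which is too small.

The reason is that a null covariate can imitate an active one during the whole sample. Among $d$ covariates, strong mixing permits this precisely when the imitation cannot be detected from about $N$ consecutive observations. Its shape can be drawn at random, so detecting it is a nonparametric testing problem.

The unknown design is a separate obstacle. Least squares compares about $d^k$ supports and the Lasso uses $d^2$ Gram entries, whereas \eqref{rate} leaves room for only $d^{1+o(1)}$ simultaneous statements. Sample splitting does not remove the difficulty, because a covariate chosen on one part of the sample may keep its spurious correlation on the other. We use a randomized forward selection whose path is, with high probability, a function of the law and of the auxiliary randomness only. The resulting estimator has no tuning parameter that depends on the model.

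\subsection{Paper organization}
Sections~\ref{sec:assump} and~\ref{sec:wav} specify the model and the function classes. We build the estimator in Section~\ref{sec:estim} and state the minimax bounds in Section~\ref{sec:minimax}. Section~\ref{sec:prior} compares them with earlier results and records their limits. Section~\ref{sec:proofs} contains the proofs.

\section{Notations and assumptions}\label{sec:assump}
Throughout, $d\ge2$ and $\|h\|^2=\EE(h(\bX_0)^2)$. The $\LL_2$ norm for Lebesgue measure is $\|\cdot\|_2$. The Euclidean, $\ell_1$ and Frobenius norms are $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|_F$.

\paragraph{Assumptions on the variables.}
We have $|Z_0|\le1$, and each $X_{\ell,0}$ is uniform on $[0,1]$. Model \eqref{model} holds with $\int_0^1g_\ell=0$ and at most $k$ nonzero components, $k\ge1$. There is $c_0\in(0,1]$ such that
\begin{equation}\label{comp}
\Big\|u_0+\sum_{\ell=1}^du_\ell(x_\ell)\Big\|^2\ge c_0\Big(u_0^2+\sum_{\ell=1}^d\|u_\ell\|_2^2\Big)
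\end{equation}
for every real $u_0$ and all $u_\ell\in\LL_2([0,1])$ with zero integral. This compatibility condition holds if $\bX_0$ has a density bounded below by $c_0$, as in \cite{cfm}. We assume no reverse inequality, so very many null covariates may be correlated with the response.

\paragraph{Strong mixing assumption.}
For two $\sigma$-fields, let $\alpha(\mathcal{G},\mathcal{G}')$ be the supremum of $|\PP(E\cap E')-\PP(E)\PP(E')|$ over $E\in\mathcal{G}$ and $E'\in\mathcal{G}'$. Let $\alpha_m$ be this coefficient for the $\sigma$-fields generated by $(Z_i,\bX_i)_{i\le0}$ and $(Z_i,\bX_i)_{i\ge m}$. For some $\gamma>0$ and $\theta>2$,
\begin{equation}\label{mix}
\alpha_m\le\gamma m^{-\theta},\qquad m\ge1.
\end{equation}
The range $\theta>2$ is the one in which the summability condition used for the variance bound of \cite{cfm} holds.

\paragraph{Boundedness assumption.}
There is $C_0\ge2$ such that, for $\ell\ne\ell'$ and $m\ge1$, the vector $(X_{\ell,0},X_{\ell',0},X_{\ell,m},X_{\ell',m})$ has a density bounded by $C_0$. This is the usual condition on pairs of observations, imposed on two covariates at a time.

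\section{Wavelets and Besov balls}\label{sec:wav}
We use the boundary-corrected Daubechies basis of $\LL_2([0,1])$ with $s_0$ vanishing moments and coarsest level $\tau$ \cite{cdv}. For $s\in(1/2,s_0)$, $p\ge2$, $q\ge1$ and $M>0$, the ball $\mathbf{B}^s_{p,q}(M)$ consists of the functions whose wavelet coefficients $\beta_{j,z}$ satisfy
\[
\Big(\sum_{j\ge\tau}\Big[2^{j(s+1/2-1/p)}\Big(\sum_z|\beta_{j,z}|^p\Big)^{1/p}\Big]^q\Big)^{1/q}\le M.
\]
The scaling functions of level $\tau$ span a space that contains the constants. Take an orthonormal basis of its functions with zero integral, followed by the wavelets in order of level. This gives bounded functions $e_1,e_2,\ldots$ that form an orthonormal basis of the functions with zero integral.

Write $g_\ell=\sum_vb_{\ell,v}e_v$. By \eqref{comp}, $\|g_\ell\|_2^2\le1/c_0$. If $g_\ell\in\mathbf{B}^s_{p,q}(M)$, H\"older's inequality gives $\sum_z\beta_{j,z}^2\le M^22^{-2js}$. Hence, for a constant $M_1$,
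\begin{equation}\label{approx}
\sum_{v>J}b_{\ell,v}^2\le M_1J^{-2s}\quad(J\ge1),\qquad\sum_v|b_{\ell,v}|\le M_1.
\end{equation}

Let $\mathcal{P}_d$ be the set of laws of $(Z_i,\bX_i)_{i\in\mathbb{Z}}$ that satisfy Section~\ref{sec:assump} and have all their components in $\mathbf{B}^s_{p,q}(M)$. The parameters $k,c_0,C_0,\gamma,\theta,s,p,q,M$ stay fixed as $n$ and $d$ vary. We set
\[
\mathcal{R}_{n,d}=\inf_{\widetilde g}\sup_{\mathcal{P}_d}\EE\|\widetilde g-g\|^2,\qquad
\varphi_n(\nu)=n^{-2s/(2s+1)}+n^{-4s\nu/(4s+1)}.
\]

\section{The estimator}\label{sec:estim}
The construction depends only on $n$, $d$ and the basis. When $n$ is too small for it to make sense, we put $\widehat g=0$.

\subsection{Iterated medians}
Let $r=\max(3,\lfloor\frac12\log_2\log_2n\rfloor)$ and $R=2^r$. A \emph{window} is a set of $n_*$ consecutive times. Given a depth $T$, put $L=\lfloor n_*/(2R)^T\rfloor$ and $L_t=(2R)^tL$. We define a tree of time intervals. Its root, of height $T$, consists of the first $L_T$ times of the window. A node of height $t+1$ is cut into $2R$ intervals of length $L_t$, and the $R$ odd-numbered ones are its children. The leaves have length $L$.

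Given a number at each leaf, assign to every other node the lower median of the values of its children. The value at the root is the \emph{iterated median}.

Suppose that some leaves are \emph{flagged}, and flag a node when at least half of its children are flagged. Induction on the height gives the following rule.
\begin{quote}
(M) If the root is not flagged and the values at all unflagged leaves lie in an interval, then the iterated median lies in that interval.
\end{quote}

\begin{proposition}[Simultaneous confidence]\label{boost}
Assume \eqref{mix}. Fix $\nu\in(0,1)$ and $\vartheta\in(0,\theta)$, and let $n/\ln^2n\le n_*\le n$. For each $a$ in a finite set $\mathcal{A}$, flag each leaf according to an event that is determined by the observations in that leaf and has probability at most $1/16$. Suppose that either
\begin{enumerate}[(a)]
\item $T$ is the largest depth with $L\ge n^\nu$, and $\log_2|\mathcal{A}|\le\frac\vartheta2(1-\nu^2)\log_2^2n+\log_2n$; or
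\item $T=5$ and $|\mathcal{A}|\le n^4$.
\end{enumerate}
Then, for $n$ large enough, the probability that the root is flagged for some $a\in\mathcal{A}$ is at most $n^{-2}$.
\end{proposition}

\subsection{Selection of the covariates}
For $A\subset\{1,\ldots,d\}$ and a resolution $J$, let $\Psi_A(\mathbf{x})$ be the vector with entries $1$ and $e_v(x_\ell)$, $\ell\in A$, $v\le J$. Put
\[
\Sigma_A=\EE\big(\Psi_A(\bX_0)\Psi_A(\bX_0)^\top\big),\qquad\by_A=\EE\big(Z_0\Psi_A(\bX_0)\big).
\]
The entries of $\Sigma_A$ that involve at most one covariate are those of the identity matrix, and we always use their exact values. Its other entries and the entries of $\by_A$ are the \emph{unknown moments}.

Let $t_n=\lceil\ln^2n\rceil$, $\Lambda=2\ln(dn)$ and $\mathbf{e}=(e_1,\ldots,e_J)^\top$. Given a window, $J$ and $T$, draw independent standard Gumbel variables $G_{t,\ell}$, independently of everything else. Start from $A=\emptyset$, and do the following for $t=1,\ldots,t_n$.
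\begin{enumerate}
\item Estimate the unknown moments by averages over the window. Put $\widehat\ba_A=\widehat\Sigma_A^{-1}\widehat\by_A$, or $0$ if $\widehat\Sigma_A$ is singular.
\item For a leaf $I$, let $I_1$ and $I_2$ be its first and last $\lfloor L/3\rfloor$ times. For $\ell\notin A$, define
\[
\widehat m_{\ell,j}(\ba)=\frac1{|I_j|}\sum_{i\in I_j}\big(Z_i-\ba^\top\Psi_A(\bX_i)\big)\mathbf{e}(X_{\ell,i}),\qquad
\widehat Q_\ell(I,\ba)=\langle\widehat m_{\ell,1}(\ba),\widehat m_{\ell,2}(\ba)\rangle.
\]
Let $\widetilde Q_\ell$ be the iterated median of the $\widehat Q_\ell(I,\widehat\ba_A)$, and let $\widetilde Q^*=\max_{\ell\notin A}\widetilde Q_\ell$.
\item Stop if no covariate remains or $\widetilde Q^*\le0$. Otherwise add to $A$ the index $\ell\notin A$ that maximizes $\Lambda\widetilde Q_\ell/\widetilde Q^*+G_{t,\ell}$.
\end{enumerate}
The \emph{output} of the window is the union of the final sets $A$ over all powers of two $J\le\sqrt n$ and all depths $T\ge5$ with $L\ge3$.

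Now let $B=\lceil\log_2n\rceil$ and $n_*=\lfloor n/(6B)\rfloor$, and cut the first $6Bn_*$ times into $6B$ windows. Let $\widehat A_1$ be the union of the outputs of the odd-numbered windows among the first $2B$. Define $\widehat A_2$ in the same way from the last $2B$. We select
\[
\widehat A=\widehat A_1\cap\widehat A_2.
\]

\begin{proposition}[Selection]\label{select}
Fix $\nu\in(0,1)$ and $\vartheta\in(0,\theta)$. There is $C>0$ with the following property, for $n$ large enough and $\log_2d\le\frac\vartheta2(1-\nu^2)\log_2^2n$. For every law in $\mathcal{P}_d$, there is a deterministic set $A^*$ with $|A^*|\le Cn\ln^{10}n$ such that, with probability at least $1-6/n$,
\[
\big\{\ell:\|g_\ell\|_2^2>C(\ln n)^C\varphi_n(\nu)\big\}\subset\widehat A\subset A^*.
\]
\end{proposition}

\subsection{Penalized wavelet estimator}
Take $A=\widehat A$ and the resolution $\lfloor\sqrt n\rfloor$. Estimate each unknown moment by the iterated median of its leaf averages, with window $\{1,\ldots,n\}$ and depth $5$. This gives $\widetilde\Sigma$ and $\widetilde\by$. With $\lambda=n^{-1/2}\ln^2n$, choose a measurable minimizer
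\begin{equation}\label{lasso}
\widehat\ba\in\mathop{\mathrm{argmin}}_{|\ba|_1\le\ln n}\Big\{\ba^\top\widetilde\Sigma\ba-2\widetilde\by^\top\ba+4\lambda(\ln n)|\ba|_1\Big\},\qquad\widehat g=\widehat\ba^\top\Psi_A.
\end{equation}
The function $\widehat g$ is additive. Its components $\widehat g_\ell$ satisfy $\sum_\ell\|\widehat g_\ell-g_\ell\|_2^2\le\|\widehat g-g\|^2/c_0$ by \eqref{comp}. Averaging $\widehat g$ over the Gumbel variables gives a nonrandomized estimator whose risk is no larger.

\section{Minimax results}\label{sec:minimax}
All the statements concern the class $\mathcal{P}_d$. In particular, $k$ is fixed, $\theta>2$, $p\ge2$ and $s\in(1/2,s_0)$. Constants never depend on $n$ or $d$.

\begin{theorem}[Upper bound]\label{upper}
Let $\nu\in(0,1)$ and $\vartheta\in(0,\theta)$. There is $C>0$ such that, for $n\ge3$ and $\log_2d\le\frac\vartheta2(1-\nu^2)\log_2^2n$, the estimator \eqref{lasso} satisfies
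\[
\sup_{\mathcal{P}_d}\EE\|\widehat g-g\|^2\le C(\ln n)^C\varphi_n(\nu).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Let $\nu\in[0,1)$ and $\vartheta>\theta$. There is $c>0$ such that, for $n$ large enough, $\mathcal{R}_{n,d}\ge cn^{-2s/(2s+1)}$ for all $d\ge2$, and
\[
\mathcal{R}_{n,d}\ge c\,\varphi_n(\nu)\qquad\text{if}\quad\log_2d\ge\frac\vartheta2(1-\nu^2)\log_2^2n.
\]
Both bounds hold even if $\bX_0$ is known to be uniform on $[0,1]^d$ and only one component is nonzero.
\end{theorem}

\begin{corollary}\label{cor}
Suppose that $2\log_2d/(\theta\log_2^2n)\to\kappa\in[0,\infty]$. If $\kappa\le1$, then $\mathcal{R}_{n,d}=n^{-\xi+o(1)}$ with
\[
\xi=\min\Big\{\frac{2s}{2s+1},\ \frac{4s}{4s+1}\sqrt{1-\kappa}\Big\},
\]
and $\widehat g$ attains this exponent. If $\kappa>1$, then $\liminf_n\mathcal{R}_{n,d}>0$.
\end{corollary}

For $0<\kappa<1$, let $\nu$ increase to $\sqrt{1-\kappa}$ in Theorem~\ref{upper} and decrease to it in Theorem~\ref{lower}. For $\kappa=0$, use the first bound of Theorem~\ref{lower} instead. For $\kappa=1$, let $\nu\downarrow0$ in Theorem~\ref{lower} and use $\|\widehat g-g\|\le1+\ln n$. For $\kappa>1$, take $\nu=0$.

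The univariate exponent therefore holds if and only if $\kappa\le1-(4s+1)^2/(4s+2)^2$. For $s=2$, this reads $\kappa\le0.19$. Under absolute regularity, it holds for every finite $\kappa$.

\begin{proposition}\label{beta}
Restrict $\mathcal{P}_d$ to the processes whose $\beta$-mixing coefficients are also at most $\gamma m^{-\theta}$. If $n\ge3$ and $\ln d\le n^{1/3}$, the minimax risk over this subclass is at most $C(\ln n)^3(\ln(dn)/n)^{2s/(2s+1)}$.
\end{proposition}

\section{Relation to prior work}\label{sec:prior}
For fixed $d$, Theorem~\ref{upper} gives the univariate rate of \cite{cfm}, up to logarithms, with polynomial mixing, an unknown design density and no calibration from the mixing constants. It does not contain their theorem. They allow $p<2$ and small $s$, need smoothness of the target component only, and have a smaller logarithmic factor.

In high dimension, Corollary~\ref{cor} and Proposition~\ref{beta} show that the rates of \cite{ky,rwy} do not extend to polynomial strong mixing, and that the two mixing conditions have different minimax exponents. The processes in our lower bound are even $\rho$-mixing at the rate \eqref{mix}. Since their design law is known, knowledge of that law does not improve the exponent.

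Several ingredients are borrowed. The iterated median is the remedian of Rousseeuw and Bassett \cite{rb}. Recursions over scales are familiar from moment bounds for $\rho$-mixing sums \cite{shao}. The population analysis of forward selection is standard, see \cite{bcdd}. The Gumbel perturbation is the exponential mechanism of \cite{mt}, used in the spirit of reproducible learning \cite{ilps}. Intersecting two selections is a form of stability selection \cite{mb,ss}. An $\ell_1$-constrained Lasso with an indefinite Gram matrix appears in \cite{lw}. The random sign alternatives are Ingster's \cite{is}.

We do not treat growing $k$, $\theta\le2$, $p<2$ or $s\le1/2$, and we do not identify the factor $n^{o(1)}$. The estimator is designed to establish the rate, and we make no claim about its behavior in small samples.

\section{Proofs}\label{sec:proofs}
The constants $c$ and $C$ may change from line to line. They depend only on the basis, on the parameters of $\mathcal{P}_d$ and on $\nu,\vartheta$. The same holds for the value beyond which $n$ is ``large''. We write $x\lesssim y$ for $x\le C(\ln n)^Cy$.

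\subsection{Covariance inequalities}
We use the classical bound $|\cov(U,V)|\le4\alpha(\mathcal{G},\mathcal{G}')\|U\|_\infty\|V\|_\infty$, where $U$ is $\mathcal{G}$-measurable and $V$ is $\mathcal{G}'$-measurable.

Let $E_1,E_2,\ldots$ be events of probability at most $\epsilon$, determined by successive time intervals with gaps of at least $m$. By induction, any $b$ of them occur together with probability at most $\epsilon^b+b\alpha_m$. For $R$ such events, it follows that
\begin{equation}\label{maj}
\PP(\text{at least $b$ of the $E_i$ occur})\le2^R(\epsilon^b+R\alpha_m).
\end{equation}

\begin{lemma}\label{gro}
Suppose that $\alpha(\mathcal{G},\mathcal{G}')\le\alpha$. Below, $U$ is $\mathcal{G}$-measurable and $V$ is $\mathcal{G}'$-measurable.
\begin{enumerate}[(i)]
\item If both $\sigma$-fields are finite and $\epsilon>0$, there are events $E\in\mathcal{G}$ and $E'\in\mathcal{G}'$, each of probability at least $1-\epsilon$, with the following property. For all real $U$ vanishing outside $E$ and $V$ vanishing outside $E'$,
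\[
|\cov(U,V)|\le(8\alpha/\epsilon)\big(\EE U^2\,\EE V^2\big)^{1/2}.
\]
\item If $U$ and $V$ are vectors in a Euclidean space with $|U|,|V|\le K$, then $|\EE\langle U,V\rangle-\langle\EE U,\EE V\rangle|\le8\alpha K^2$.
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
We use Grothendieck's theorem in the following form \cite[Theorem 2.1]{pisier}. Let a real bilinear form $\Gamma$ on functions over two finite sets have norm $K_0$ for the supremum norms. Then there are probability measures $\pi,\pi'$ such that $|\Gamma(U,V)|\le2K_0\|U\|_{\LL_2(\pi)}\|V\|_{\LL_2(\pi')}$.

For finite $\sigma$-fields, apply this to the covariance on the atoms of positive probability, with $K_0\le4\alpha$. We obtain densities $W$ and $W'$ such that
\[
|\cov(U,V)|\le8\alpha\big(\EE(WU^2)\,\EE(W'V^2)\big)^{1/2}.
\]
For (i), take $E=\{W\le1/\epsilon\}$ and $E'=\{W'\le1/\epsilon\}$. For (ii), approximate $U$ and $V$ by finitely valued vectors, sum over coordinates and apply the Cauchy--Schwarz inequality. Up to the constant, (ii) is due to Dehling and Philipp \cite{dp}. \fin

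\begin{lemma}\label{var}
Let $W_i=W(Z_i,\bX_i)$ with $|W|\le1$, let $\ell\ne\ell'$, and let $\phi$ be bounded on $[0,1]^2$. The average of $W_i\phi(X_{\ell,i},X_{\ell',i})$ over $L$ consecutive times has variance at most $C_*\|\phi\|_2^2/L$, for a constant $C_*$.
\end{lemma}

\paragraph{Proof.}
Each term has variance at most $C_0\|\phi\|_2^2$. For $m\ge1$, let
\[
\Gamma_m(\phi,\phi')=\cov\big(W_0\phi(X_{\ell,0},X_{\ell',0}),\,W_m\phi'(X_{\ell,m},X_{\ell',m})\big).
\]
It is bounded by $4\alpha_m\|\phi\|_\infty\|\phi'\|_\infty$, and also by $(C_0+C_0^2)\|\phi\|_1\|\phi'\|_1$. The associated operator thus maps $\LL_\infty$ to $\LL_1$ and $\LL_1$ to $\LL_\infty$ with these norms. The Riesz--Thorin theorem gives $|\Gamma_m(\phi,\phi)|\le C\sqrt{\alpha_m}\|\phi\|_2^2$. This is summable because $\theta>2$. \fin

\subsection{Proof of Proposition~\ref{boost}}
In case (b) we may take $\nu=1/2$. Fix $\theta_1$ with $\max(\vartheta,\theta-1)<\theta_1<\theta$, and put
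\[
\eta=\nu(\theta-\theta_1)/4,\qquad\bar\alpha_t=\gamma L_t^{-\theta},\qquad\zeta_t=8n^\eta\bar\alpha_t,\qquad x_t=\log_2L_t.
\]
For large $n$, we have $\frac14\log_2n<R^2\le\log_2n$, so $2^R=n^{o(1)}$. We also have $T\ge5$, $L\ge n^\nu$, $2\zeta_t\le L_t^{-(\theta+\theta_1)/2}$, and
\begin{equation}\label{count}
\log_2|\mathcal{A}|+\log_2n\le\tfrac{\theta_1}2(x_{T-2}^2-x_2^2).
\end{equation}
In case (a), \eqref{count} holds because $x_2\sim\nu\log_2n$ and $x_{T-2}\sim\log_2n$. In case (b), it holds because $x_3-x_2=r+1\to\infty$.

Let $S_I$ be the set of $a$ for which the node $I$ is flagged. Let $\mathcal{G}_I$ be the finite $\sigma$-field generated by all the flags of the leaves below $I$.

\paragraph{(i) The first three heights.}
Let $P_t$ be the maximum of $\PP(a\in S_I)$ over $a$ and over the nodes of height $t$. By \eqref{maj}, $P_{t+1}\le2^R(P_t^{R/2}+R\bar\alpha_t)$. From $P_0\le1/16$ we get, in turn,
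\[
P_1\le2^{1-R},\qquad P_2\le n^{-\nu/10},\qquad P_3\le2^{R+1}R\bar\alpha_2\le\zeta_3.
\]

\paragraph{(ii) The intermediate heights.}
Define $\pi_3=\zeta_3$ and $\pi_{t+1}=\pi_tL_t^{-\theta_1(r+1)}$, so that $\pi_t\le\zeta_t$. We claim that each node $I$ of height $t\in\{3,\ldots,T-1\}$ has an event $E_I\in\mathcal{G}_I$ such that
\begin{equation}\label{ind}
\PP(E_I^c)\le n^{-\eta/2},\qquad\PP(\{a\in S_I\}\cap E_I)\le\pi_t\quad\text{for all }a.
\end{equation}
For $t=3$, take the sure event. Assume \eqref{ind} at height $t$, and let $I$ have height $t+1$. For a child $I'$, put $U_{I'}=S_{I'}$ on $E_{I'}$ and $U_{I'}=\emptyset$ otherwise.

Every family $\mathcal{I}$ of $2^j$ children has an event $E_{\mathcal{I}}$, determined by the flags below these children, such that for all $a$,
\begin{equation}\label{fam}
\PP(E_{\mathcal{I}}^c)\le2(2^j-1)n^{-\eta},\qquad
\PP\Big(\Big\{a\in\bigcap_{I'\in\mathcal{I}}U_{I'}\Big\}\cap E_{\mathcal{I}}\Big)\le\pi_t(2\zeta_t)^j.
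\end{equation}
This is clear for $j=0$. To pass from $j$ to $j+1$, split the family into its earlier and later halves, which are at least $L_t$ apart. Intersect their two events with the two events given by Lemma~\ref{gro}(i) for $\epsilon=n^{-\eta}$. The latter do not depend on $a$. With $y=\pi_t(2\zeta_t)^j\le\zeta_t$, the lemma applied to indicators bounds the new probability by $y^2+\zeta_ty\le2\zeta_ty$. This proves \eqref{fam}.

Let $E_I$ be the event that at most $R/4$ of the $E_{I'}$ fail and that $E_{\mathcal{I}}$ holds for every family of $R/4$ children. By \eqref{maj},
\[
\PP(E_I^c)\le2^R(n^{-\eta R/8}+R\bar\alpha_t)+2^RRn^{-\eta}\le n^{-\eta/2}.
\]
On $E_I$, each element of $S_I$ belongs to at least $R/4=2^{r-2}$ of the sets $U_{I'}$. Since $r\to\infty$,
\[
\PP(\{a\in S_I\}\cap E_I)\le2^R\pi_t(2\zeta_t)^{r-2}\le\pi_tL_t^{-\theta_1(r+1)}.
\]
This proves \eqref{ind}.

\paragraph{(iii) The root.}
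We have $(r+1)x_t\ge(x_t^2-x_{t-1}^2)/2$. Summing over $3\le t\le T-2$ and using \eqref{count} gives $|\mathcal{A}|\pi_{T-1}\le1/n$. So each child $I$ of the root has $\PP(S_I\ne\emptyset)\le2n^{-\eta/2}$. By \eqref{maj}, the root is flagged for some $a$ with probability at most
\[
2^R\big((2n^{-\eta/2})^{R/2}+R\bar\alpha_{T-1}\big)=n^{-\theta+o(1)}\le n^{-2}.
\]
\fin

\subsection{Proof of Proposition~\ref{select}}
Write $\varphi_n=\varphi_n(\nu)$. Fix a window. Let $T$ be the largest depth with $L\ge n^\nu$, and let $J$ be the largest power of two not exceeding $\min(n^{1/(2s+1)},n^{2\nu/(4s+1)})$. For large $n$, this pair is among those used by the procedure. Since $s>1/2$,
\begin{equation}\label{choice}
J\le L,\qquad J^2\le n^{1-c},\qquad J^{-2s}+J/n+\sqrt J/L\le C\varphi_n.
\end{equation}
In steps (i)--(iii), $A$ is a deterministic set with $|A|\le t_n$. The dimension of $\Psi_A$ is $D_A=1+|A|J$.

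\paragraph{(i) Population quantities.}
Let $\ba_A=\Sigma_A^{-1}\by_A$ and $h_A=\ba_A^\top\Psi_A$. Then $h_A$ is the projection of $g$ on the span of $\Psi_A$, and $|\ba_A|^2\le1/c_0$. For $\ell\notin A$, put
\[
m_\ell=\EE\big((g-h_A)(\bX_0)\,\mathbf{e}(X_{\ell,0})\big),\qquad Q_\ell=|m_\ell|^2,\qquad Q^*=\max_{\ell\notin A}Q_\ell,
\]
with $Q^*=0$ if no index remains. Since the $e_v(X_{\ell,0})$ are orthonormal, and by \eqref{comp},
\begin{equation}\label{gain}
\|g-h_{A\cup\{\ell\}}\|^2\le\|g-h_A\|^2-Q_\ell,\qquad c_0\sum_{\ell\notin A}\|g_\ell\|_2^2\le\|g-h_A\|^2.
\end{equation}
Let $\bar g$ be obtained by truncating each component of $g$ at $v=J$. As $g-h_A$ is orthogonal to $\Psi_A$,
\[
\|g-h_A\|^2\le\|g-h_A\|\,\|g-\bar g\|+\sqrt{Q^*}\sum_{\ell\notin A}\|g_\ell\|_2.
\]
The last sum is at most $\sqrt{k/c_0}\,\|g-h_A\|$. With \eqref{approx} and \eqref{choice}, we obtain
\begin{equation}\label{resid}
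\|g-h_A\|^2\le C(\varphi_n+Q^*).
\end{equation}

\paragraph{(ii) The fit on $A$.}
Lemma~\ref{var} gives $\EE\|\widehat\Sigma_A-\Sigma_A\|_F^2\le C_*D_A^2/n_*\le n^{-c}$. The vector $\widehat\by_A-\widehat\Sigma_A\ba_A$ is centered. Up to a constant, its entry $(\ell,v)$ is the window average of
\[
e_v(X_{\ell,i})\Big(Z_i-\sum_{\ell'\in A\setminus\{\ell\}}h_{A,\ell'}(X_{\ell',i})\Big),
\]
where the $h_{A,\ell'}$ are the components of $h_A$. By Lemma~\ref{var}, applied term by term, every entry has variance at most $C(1+|A|)/n_*$.

The eigenvalues of $\Sigma_A$ are at least $c_0$, and $\widehat\ba_A-\ba_A=\widehat\Sigma_A^{-1}(\widehat\by_A-\widehat\Sigma_A\ba_A)$ when $\widehat\Sigma_A$ is invertible. Markov's inequality therefore gives
\begin{equation}\label{fit}
\PP(|\widehat\ba_A-\ba_A|>\delta)\le\frac1{50t_n},\qquad\delta^2=\frac{Ct_n^3J}{n_*}.
\end{equation}
By \eqref{choice}, $\delta^2\lesssim\varphi_n$, and $\delta^2D_A\le1$ for large $n$.

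\paragraph{(iii) One leaf, uniformly in the fit.}
Fix $\ell\notin A$ and a leaf $I$. Let $\Phi_i$ be the vector with entries $Z_i-h_A(\bX_i)$ and $\delta\Psi_A(\bX_i)$. For $j=1,2$, let $\widehat H_j$ be the average of the matrices $\mathbf{e}(X_{\ell,i})\Phi_i^\top$ over $I_j$. Write $\widehat H_j=H+N_j$ with $H=\EE\widehat H_j$.

The first column of $H$ is $m_\ell$. The density of a pair of covariates has squared $\LL_2$ norm at most $C_0$. By Bessel's inequality, the other columns of $H$ thus have total squared norm at most $C_0|A|\delta^2$.

For $x\in\mathbb{R}^J$, apply Lemma~\ref{var} to each entry of $N_j^\top x$, and use $\delta^2D_A\le1$. This gives
\[
\EE|N_j^\top x|^2\le\sigma^2|x|^2,\qquad\sigma^2=Ct_n/L.
\]
In other words, the eigenvalues of $\EE(N_jN_j^\top)$ are at most $\sigma^2$. Hence $\EE\|H^\top N_j\|_F^2\le\sigma^2\|H\|_F^2$ and $\EE\|N_j\|_F^2\le J\sigma^2$.

Let $\bar N_j=N_j\mathbf{1}\{\|N_j\|_F^2\le128J\sigma^2\}$. By Lemma~\ref{gro}(ii), \eqref{mix} and $J\le L$,
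\[
\EE\|\bar N_1^\top\bar N_2\|_F^2=\EE\langle\bar N_1\bar N_1^\top,\bar N_2\bar N_2^\top\rangle_F
\le J\sigma^4+C\alpha_{\lfloor L/3\rfloor}J^2\sigma^4\le CJ\sigma^4.
\]
Markov's inequality now shows that, with probability at least $15/16$,
\begin{equation}\label{good}
\|\widehat H_1^\top\widehat H_2-H^\top H\|_F\le C(\sigma\|H\|_F+\sqrt J\sigma^2).
\end{equation}
We flag the leaf for $(A,\ell)$ when \eqref{good} fails. This event depends only on the observations in the leaf.

If $|\ba-\ba_A|\le\delta$, put $\mathbf{v}=(1,(\ba_A-\ba)/\delta)$. Then
\[
|\mathbf{v}|^2\le2,\qquad\widehat Q_\ell(I,\ba)=\mathbf{v}^\top\widehat H_1^\top\widehat H_2\mathbf{v},\qquad|H\mathbf{v}-m_\ell|^2\le C_0|A|\delta^2.
\]
By \eqref{choice}, every unflagged leaf therefore satisfies
\begin{equation}\label{acc}
\sup_{|\ba-\ba_A|\le\delta}|\widehat Q_\ell(I,\ba)-Q_\ell|\le K_n\big(\sqrt{Q_\ell\varphi_n}+\varphi_n\big),
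\end{equation}
with a deterministic $K_n$ such that $1\le K_n\lesssim1$.

\paragraph{(iv) A path that does not depend on the data.}
Put $x=1/(100t_n)$ and $K_n'=(16K_n\Lambda/x)^2$. The bound on $d$ gives $K_n'\lesssim1$. Define the \emph{ideal path} as follows. Start from $A=\emptyset$. At step $t\le t_n$, stop if $Q^*\le K_n'\varphi_n$. Otherwise add the index that maximizes $z_\ell+G_{t,\ell}$, where $z_\ell=\Lambda Q_\ell/Q^*$. This path is determined by the law and the Gumbel variables.

Call a step \emph{regular} if the chosen index has $Q_\ell\ge Q^*/2$ and its score exceeds all the others by more than $x$. Given the earlier steps, $\ell$ is chosen with probability proportional to $e^{z_\ell}$. So the first condition fails with probability at most $de^{-\Lambda/2}=1/n$. The second holds with probability
\[
\sum_\ell\frac{e^{z_\ell-x}}{e^{z_\ell-x}+\sum_{\ell'\ne\ell}e^{z_{\ell'}}}\ge e^{-x}.
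\]
For large $n$, all the steps are thus regular with probability at least $49/50$.

In that case, \eqref{gain} and \eqref{resid} show that each step multiplies $\|g-h_A\|^2$ by at most $1-c$. Since $Q^*\le\|g-h_A\|^2\le1$ and $\varphi_n\ge1/n$, the path stops within $C\ln n<t_n$ steps. By \eqref{gain} and \eqref{resid} again, its final set contains
\[
S_n=\{\ell:\|g_\ell\|_2^2>CK_n'\varphi_n\}.
\]

Now condition on the Gumbel variables. The sets along the ideal path become deterministic, and the law of the data is unchanged. Apply \eqref{fit} to these sets, and Proposition~\ref{boost}(a) to the at most $t_nd$ pairs $(A,\ell)$. With probability at least $49/50-n^{-2}$, all the fits are within $\delta$ and no root is flagged. By (M) and \eqref{acc}, at each set before the stop,
\[
\max_{\ell\notin A}|\widetilde Q_\ell-Q_\ell|\le\frac{x}{8\Lambda}Q^*,\qquad\text{so that}\qquad
\max_{\ell\notin A}|\Lambda\widetilde Q_\ell/\widetilde Q^*-z_\ell|\le\frac x2.
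\]
If the steps are regular, induction shows that the procedure follows the ideal path until the latter stops. Later steps only add indices. Hence the output of the window contains $S_n$ with probability at least $1/2$.

\paragraph{(v) The intersection.}
Attaching independent auxiliary variables to each window does not change the mixing coefficients between windows. So $\PP(S_n\not\subset\widehat A_j)\le2^{-B}+B\alpha_{n_*}\le2/n$ for $j=1,2$.

Both sets have at most $D_n=C\ln^5n$ elements. Let
\[
A^*=\{\ell:\PP(\ell\in\widehat A_1)\ge1/(nD_n)\},
\]
so that $|A^*|\le nD_n^2$. Apply Lemma~\ref{gro}(ii) to the indicator vectors of $\widehat A_1\setminus A^*$ and $\widehat A_2\setminus A^*$. This gives
\[
\PP(\widehat A\not\subset A^*)\le\sum_{\ell\notin A^*}\PP(\ell\in\widehat A_1)\PP(\ell\in\widehat A_2)+8D_n\alpha_{n_*}\le\frac2n.
\]
\fin

\subsection{Proofs of Theorem~\ref{upper} and Proposition~\ref{beta}}
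\begin{lemma}\label{oracle}
Consider \eqref{lasso} for any set $A$ and any $\lambda>0$. Suppose that every unknown moment is estimated within $\lambda$. Then, for large $n$ and $1\le J\le\sqrt n$,
\[
\|\widehat g-g\|^2\le C\Big(\max_{\ell\notin A}\|g_\ell\|_2^2+J^{-2s}+J\lambda^2\ln^2n\Big).
\]
\end{lemma}

\paragraph{Proof.}
Let $\bar\ba$ consist of $\mu$ and the $b_{\ell,v}$ with $\ell\in A$ and $v\le J$, padded with zeros. Let $\bar g=\bar\ba^\top\Psi_A$. This vector has at most $1+kJ$ nonzero entries, and $|\bar\ba|_1\le\ln n$ by \eqref{approx}.

Between $\bar\ba$ and $\widehat\ba$, the increments of $\ba^\top\widetilde\Sigma\ba-2\widetilde\by^\top\ba$ and of $\|\ba^\top\Psi_A-g\|^2$ differ by at most $4\lambda(\ln n)|\widehat\ba-\bar\ba|_1$. Minimality and \eqref{comp} give
\begin{align*}
\|\widehat g-g\|^2-\|\bar g-g\|^2&\le4\lambda(\ln n)\big(|\widehat\ba-\bar\ba|_1+|\bar\ba|_1-|\widehat\ba|_1\big)\\
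&\le8\lambda(\ln n)\sqrt{(1+kJ)/c_0}\;\|\widehat g-\bar g\|.
\end{align*}
Thus $\|\widehat g-g\|\le\|\bar g-g\|+C\lambda\sqrt J\ln n$. We conclude with \eqref{approx} and the sparsity of $g$. \fin

\paragraph{Proof of Theorem~\ref{upper}.}
The deterministic set $A^*$ has at most $n^4$ unknown moments. At depth $5$, we have $L\ge cn/\ln^{5/2}n$. By Lemma~\ref{var}, a leaf average is within $4\sqrt{C_*/L}\le\lambda$ of its mean with probability at least $15/16$. By Proposition~\ref{boost}(b) and (M), all these moments are estimated within $\lambda$ with probability at least $1-n^{-2}$.

Intersect this event with that of Proposition~\ref{select}. Lemma~\ref{oracle} with $J=\lfloor n^{1/(2s+1)}\rfloor$ then gives $\|\widehat g-g\|^2\lesssim\varphi_n(\nu)$. The complement has probability at most $7/n$. On it, as for small $n$, we use $\|\widehat g-g\|\le|\widehat\ba|_1+1\le1+\ln n$. \fin

\paragraph{Proof of Proposition~\ref{beta}.}
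Take $A=\{1,\ldots,d\}$ and $B'=2\lceil2\log_2(dn)\rceil$. Estimate each unknown moment by the median of its averages over $B'$ blocks of length $L=\lfloor n/(2B')\rfloor$, separated by gaps of length $L$. Put $\lambda=(B'\ln n/n)^{1/2}$.

For independent blocks and large $n$, each median errs by more than $\lambda$ with probability at most $2^{B'}16^{-B'/2}\le(dn)^{-4}$, by Lemma~\ref{var}. There are at most $(dn)^2$ moments. By absolute regularity, the law of the blocks is within $B'\gamma L^{-\theta}\le C/n$ of the product law in total variation \cite{yu}. Apply Lemma~\ref{oracle} with $J=\lfloor(n/B')^{1/(2s+1)}\rfloor$, and bound the loss by $(1+\ln n)^2$ on the exceptional event. \fin

\subsection{Proof of Theorem~\ref{lower}}
\paragraph{(i) The alternatives.}
Let $J$ be a large enough power of two, and cut $[0,1]$ into $J$ equal cells. At a level $j$ with $2^j/J$ equal to a fixed constant, each cell $z$ contains the support of an interior wavelet. Divide it by its supremum norm to obtain $\chi_z$. Then $|\chi_z|\le1$, $\int\chi_z=0$ and $\|\chi_z\|_2^2=c/J$. For a \emph{pattern} $\omega\in\{-1,1\}^J$, put
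\[
g_\omega=\delta\sum_{z=1}^J\omega_z\chi_z,\qquad\delta=c_1J^{-s}.
\]
For a small constant $c_1\le1/8$, all the $g_\omega$ lie in $\mathbf{B}^s_{p,q}(M)$. Moreover, $\|g_\omega\|_2^2=cJ^{-2s}$.

Consider independent observations with $\bX_0$ uniform, $Z_0\in\{-1,1\}$ and $g(\mathbf{x})=g_\omega(x_1)$. Changing one sign of $\omega$ costs at most $CnJ^{-2s-1}$ in Kullback--Leibler divergence. With $J\asymp n^{1/(2s+1)}$, Assouad's lemma \cite[Theorem 2.12]{tsy} gives the first bound.

For the second bound, fix $\theta_1\in(\theta,\vartheta)$. Let $N=\max(N_0,\lceil n^\nu\rceil)$, where the constant $N_0\ge4$ is chosen below. Take the smallest admissible $J\ge N^{2/(4s+1)}$. It suffices to prove that $\mathcal{R}_{n,d}\ge cJ^{-2s}$.

On $\{1,\ldots,J\}\times\{-1,1\}$, let $P_0$ be the uniform law and let
\[
P_\omega(z,\varepsilon)=\frac{1+\delta\varepsilon\omega_z}{2J}.
\]
Let $\Pi$ be the uniform law on patterns, so that $\int P_\omega\,d\Pi=P_0$. For $u\le N$, the inner product in $\LL_2(P_0^{\otimes u})$ of the densities of $P_\omega^{\otimes u}$ and $P_{\omega'}^{\otimes u}$ is $K(\omega,\omega')=(1+\delta^2\langle\omega,\omega'\rangle/J)^u\ge0$. For every $\omega$,
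\[
\int K(\omega,\omega')\,d\Pi(\omega')\le\exp\big(N^2\delta^4/(2J)\big)\le2.
\]
By Schur's test, $K$ has norm at most $2$ on $\LL_2(\Pi)$. By duality, for every function $F$,
\begin{equation}\label{hide}
\int\Big(\int F\,dP_\omega^{\otimes u}\Big)^2d\Pi(\omega)\le2\int F^2\,dP_0^{\otimes u},\qquad u\le N.
\end{equation}
This is where the testing rate enters.

\paragraph{(ii) A renewal process of patterns.}
Let $\eta=n^{-\theta-1}$. Define a law $w$ on $\{1,\ldots,n\}$ through its tail $\bar w(l)=\sum_{l'\ge l}w(l')$. We set $\bar w(1)=1$ and
\[
\bar w(l)=\frac{\eta^2}n\,2^{-\frac{\theta_1}2(\log_2^2l-\log_2^2N)_+},\qquad2\le l\le n.
\]
Its mean satisfies $1\le\bar l\le1+\eta^2$. Partition $\mathbb{Z}$ into \emph{runs} by a stationary renewal process with length law $w$. Give each run an independent pattern with law $\Pi$. Given these, draw the variables $V_i$ independently, with law $P_\omega$ when $i$ lies in a run with pattern $\omega$.

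Let $D_t$ be the event that a run ends at $t$. Then $\PP(D_t)=1/\bar l\ge1-\eta^2$. Given $D_t$, the configurations up to $t$ and after $t$ are independent.

\begin{lemma}\label{rho}
If $N_0$ and then $n$ are large enough, the maximal correlation between $(V_i)_{i\le0}$ and $(V_i)_{i\ge m}$ is at most $\gamma m^{-\theta}$ for all $m\ge1$.
\end{lemma}

\paragraph{Proof.}
Let $F$ and $G$ be centered functions with unit variance of this past and this future. Suppose first that $m\le n$.

\emph{Times $0$ and $m$ in different runs.} Let $t_0$ be the end of the run containing $0$. For $0\le t<m$,
\[
\EE(FG\mathbf{1}\{t_0=t\})=\EE(F\mathbf{1}\{t_0=t\})\,\EE(G\mid D_t).
\]
Since $G$ is centered, $|\EE(G\mid D_t)|=|\EE(G\mathbf{1}_{D_t^c})|/\PP(D_t)\le2\eta$. Therefore
\begin{equation}\label{diff}
|\EE(FG\mathbf{1}\{t_0<m\})|\le2\eta.
\end{equation}

\emph{Times $0$ and $m$ in the same run.} Let $F_u(\omega)$ be the mean of $F$ given that the run containing $0$ starts at $1-u$ and has pattern $\omega$. Let $G_v(\omega)$ be the mean of $G$ given that the run containing $m$ ends at $m+v-1$ and has pattern $\omega$. Denote their norms in $\LL_2(\Pi)$ by $x_u$ and $y_v$. By Jensen's inequality, $\sum_u\bar w(u)x_u^2\le\bar l$ and $\sum_v\bar w(v)y_v^2\le\bar l$. Given the common run and its pattern, $F$ and $G$ are independent, with means $F_u(\omega)$ and $G_v(\omega)$. Hence
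\begin{equation}\label{same}
|\EE(FG\mathbf{1}\{t_0\ge m\})|\le\frac1{\bar l}\sum_{u,v\ge1}w(u+v+m-1)\,x_uy_v.
\end{equation}

Let $u\le N$. The event $D=D_{-u}\cap\cdots\cap D_0$ has probability at least $1/2$. Given $D$, the variables $V_{1-u},\ldots,V_0$ have law $P_0^{\otimes u}$. They are independent of the earlier variables, which have the same law as in the definition of $F_u$. So \eqref{hide} gives $x_u^2\le2\EE(F^2\mid D)\le4$. By the Cauchy--Schwarz inequality, the terms of \eqref{same} with $u\le N$ add up to at most $2\sum_v\bar w(v+1)y_v/\bar l\le2\eta$. By symmetry, the same bound holds for those with $v\le N$.

Now let $u,v>N$ and $l=u+v+m-1\le n$. We claim that
\begin{equation}\label{logn}
\bar w(l)\le4^{\theta_1}l^{-\theta_1}\sqrt{\bar w(u)\bar w(v)}.
\end{equation}
Put $h=\log_2l\ge2$, $a=\log_2(l/u)$ and $b=\log_2(l/v)$. Then $0\le a,b\le h$, and $u+v\le l$ implies $a+b\ge2$. We have
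\[
2h^2-\log_2^2u-\log_2^2v=a(2h-a)+b(2h-b).
\]
This is at least $4h$ if $\max(a,b)\ge4$, and at least $(a+b)(2h-4)\ge4h-8$ otherwise. This proves \eqref{logn}.

Let $m_*=\max(m,N)$. By \eqref{logn} and Young's convolution inequality, the remaining terms of \eqref{same} add up to at most
\[
4^{\theta_1}\sum_{l=m_*}^nl^{-\theta_1}\frac{w(l)}{\bar w(l)}\le C(\theta_1)\,m_*^{-\theta_1}\ln m_*.
\]
Here we used $w(l)/\bar w(l)\le\ln(\bar w(l)/\bar w(l+1))\le\theta_1\log_2(l+1)/l$ for $N\le l<n$, and $w(n)=\bar w(n)$. Choose $N_0$ so that the last bound is at most $\gamma m_*^{-\theta}/2$ whenever $m_*\ge N_0$. Altogether,
\[
|\EE(FG)|\le6\eta+\gamma m^{-\theta}/2\le\gamma m^{-\theta}.
\]

\emph{Lags $m>n$.} Record at time $i$ the distances to the two ends of the current run, its pattern, and $V_i$. This defines a stationary Markov chain. No run contains both $0$ and $n$, so the proof of \eqref{diff} bounds the maximal correlation of this chain at lag $n$ by $2\eta$. For a Markov chain, maximal correlations are submultiplicative. At lag $m$ we therefore get $(2\eta)^{\lfloor m/n\rfloor}$, which is at most $\gamma m^{-\theta}$ for all $m>n$ when $n$ is large. \fin

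\paragraph{(iii) The regression model.}
Fix an index $\ell_*$ and a pattern $\omega$. Take the following mutually independent processes:
\begin{itemize}
\item $(Z_i)$, a sequence of independent uniform signs;
\item $(V_{\ell_*,i})$, a sequence of independent variables with law $P_\omega$;
\item for each $\ell\ne\ell_*$, a copy $(V_{\ell,i})$ of the process in (ii).
\end{itemize}
If $V_{\ell,i}=(z,\varepsilon)$, draw $X_{\ell,i}$ from the density $J(1+Z_i\varepsilon\chi_z)$ on cell $z$, using independent auxiliary variables.

Given all the $Z_i$, runs and patterns, the $X_{\ell,i}$ are independent. Their densities are $1+Z_ig_{\omega'}$, where $\omega'$ is the pattern of covariate $\ell$ at time $i$. The four-dimensional densities are thus at most $(9/8)^4\le C_0$.

At a single time, the patterns of the covariates $\ell\ne\ell_*$ average out. So $(Z_0,\bX_0)$ has density $(1+z_0g_\omega(x_{\ell_*}))/2$ at $(z_0,\mathbf{x})$. It follows that $\bX_0$ is uniform on $[0,1]^d$ and that $g(\mathbf{x})=g_\omega(x_{\ell_*})$.

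By the Cs\'aki--Fischer theorem, the maximal correlation between the joint past and the joint future of independent processes is the largest of their individual maximal correlations; see \cite[Theorem 5.1]{bradley}. The strong mixing coefficient is at most the maximal correlation. Lemma~\ref{rho} therefore gives \eqref{mix}, and the law belongs to $\mathcal{P}_d$.

\paragraph{(iv) The Bayes risk.}
Draw $\ell_*$ uniformly and $\omega$ from $\Pi$. For $\ell\ne\ell_*$, the set $\{1,\ldots,n\}$ is exactly one run of covariate $\ell$ with probability $\pi=w(n)/\bar l$. Since $\theta_1<\vartheta$, for large $n$,
\[
\log_2(1/\pi)\le\tfrac{\theta_1}2(1-\nu^2)\log_2^2n+C\log_2n\le\log_2(d-1).
\]
Let $S$ consist of $\ell_*$ and the covariates that have such a run. Then $\PP(|S|\ge2)=1-(1-\pi)^{d-1}\ge1/2$.

Reveal $S$ and the patterns $\omega^{(\ell)}$, $\ell\in S$. Given $S$, the index $\ell_*$ is uniform on $S$. Whatever its value, these patterns are independent with law $\Pi$, and the sequence $(V_{\ell,i})_{1\le i\le n}$ has law $P_{\omega^{(\ell)}}^{\otimes n}$ for each $\ell\in S$. So $\ell_*$ is still uniform on $S$ given the data and the revealed information.

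The possible regression functions $g_{\omega^{(\ell)}}(x_\ell)$, $\ell\in S$, are orthogonal and have the same squared norm $cJ^{-2s}$. The posterior risk of any estimator is therefore at least $(1-1/|S|)cJ^{-2s}$. Taking expectations gives $\mathcal{R}_{n,d}\ge cJ^{-2s}/4$, as required. \fin

\end{document}
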